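# Successor Feature Errors Compound Polynomially, with Degree Equal to the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

How far ahead can an agent predict rewards from a state representation that was trained only on single transitions? Lehnert and Littman showed that features which linearly predict rewards and their own successor features also predict reward sequences. For real-valued features, their error bound can grow exponentially with the horizon $T$. This article determines the optimal bound. With $n$ features, successor feature error $\varepsilon$, discount $\gamma$, and model matrices of norm at most $F$, the best worst-case error is $(\varepsilon/F)\,\Theta(FT/(\gamma n))^n$ per unit of reward weight, until it reaches the scale of the rewards. The upper bound is attained by keeping rollouts inside the convex hull of the features, and also by a purely linear model. It requires no assumption of stability, invertibility, or conditioning. The lower bound holds for every predictor that observes only the features. For linear action models, the optimal bound is, up to universal constants in its parameters, the known exponential bound with its binomial expansion cut off after $n$ terms. The same analysis gives tight bounds for discounted returns.

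## 1. Introduction

An agent that plans with a learned model applies that model to its own predictions. A small error in one step can therefore become a large error many steps later. For example, a latent state may record a vehicle's position and speed but miss a slight acceleration. The next position is then predicted almost perfectly, while the position error after $T$ steps grows like $T^2$. Standard analyses of latent models allow for something much worse, namely growth that is exponential in $T$. This article asks which of these behaviours is forced on an agent by its representation.

Lehnert and Littman (2020) introduced Linear Successor Feature Models (LSFMs) and proved that they produce reward-predictive representations. For exact one-hot features, an LSFM encodes a bisimulation. For approximate real-valued features, their Theorems 3 and 5 bound the reward-prediction error by a geometric sum $\sum_{t\le T}M^t$, where $M$ bounds the norms of the latent transition matrices. If $M>1$, a one-step error of $\varepsilon$ certifies only $O(\log(1/\varepsilon))$ steps.

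We replace this bound with a polynomial of degree $n$ in $T$, where $n$ is the latent dimension, and prove a matching lower bound. For fixed dimension, discount, and norms, the number of steps that can be certified is $\Theta(\varepsilon^{-1/n})$. The features and the one-step error criteria are those of Lehnert and Littman. Only the way in which the model is rolled out changes, and some such change is necessary.

Sections 2 and 3 describe the two models and the known bound. Section 4 states the main results on reward sequences, and Section 5 applies them to value prediction. Section 6 discusses related work. All proofs are in Appendix A.

## 2. Predictive State Representations

Consider a Markov Decision Process (MDP) $\langle\mathcal S,\mathcal A,p,r,\gamma\rangle$ with a measurable state space, a finite action space, and $\gamma\in(0,1)$. We write $r(s,a)$ for the bounded expected one-step reward. Trajectories start at $s_0=s$, and $r_t=r(s_t,a_t)$.

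A state representation is a measurable map $s\mapsto\phi_s\in\mathbb R^n$ with $\|\phi_s\|\le N$. Features are row vectors and vector norms are Euclidean. Matrix norms are operator norms, so our upper bounds also hold for the Frobenius norms used by Lehnert and Littman. The goal is to predict $\mathbb E[r_T\mid s,a_0,\dots,a_T]$ from $\phi_s$ and the actions.

**Definition 1 (Linear Action Model; Sutton et al., 2008).** A Linear Action Model (LAM) consists of $n\times n$ matrices $M_a$ and column vectors $w_a$ for $a\in\mathcal A$. Its parameters are numbers $M\ge1$, $W$, $\varepsilon_r$, and $\varepsilon_p$ such that, for all $s$ and $a$,
$$\|M_a\|\le M,\quad \|w_a\|\le W,\quad |r(s,a)-\phi_sw_a|\le\varepsilon_r,\quad \big\|\mathbb E[\phi_{s'}\mid s,a]-\phi_sM_a\big\|\le\varepsilon_p .$$

The argument for Theorem 3 of Lehnert and Littman (2020) gives, in this notation,
$$\big|\mathbb E[r_T\mid s,a_0,\dots,a_T]-\phi_sM_{a_0}\cdots M_{a_{T-1}}w_{a_T}\big|\le\varepsilon_r+\varepsilon_pW\sum_{t=0}^{T-1}M^t. \tag{1}$$

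For this predictor, Equation (1) cannot be improved. Take one state and one action, with $\phi=(1,\varepsilon)$, reward $\varepsilon$, $M_a=\mathrm{diag}(1,2)$, and $w_a=(0,1)^\top$. Then $\varepsilon_p=\varepsilon$ and the error is $\varepsilon(2^T-1)$. Yet this representation has lost no information. The error arises because the rollout moves far from the only feature vector that occurs.

## 3. Successor Features

Successor features (Dayan, 1993; Barreto et al., 2017) are expected discounted sums of future feature vectors. An LSFM estimates the successor features of the uniformly random policy by $\phi_sF_a$.

**Definition 2 (LSFM; Lehnert and Littman, 2020).** An LSFM consists of $n\times n$ matrices $F_a$ and column vectors $w_a$. With $\bar F=|\mathcal A|^{-1}\sum_aF_a$, its temporal-difference error is
$$\delta(s,a,s')=\phi_s+\gamma\phi_{s'}\bar F-\phi_sF_a .$$
Its parameters are $W$ and $\varepsilon_r$ as above, and numbers $F\ge1$ and $\varepsilon_\psi$ such that $\|F_a\|\le F$ and $\|\mathbb E[\delta(s,a,s')\mid s,a]\|\le\varepsilon_\psi$ for all $s$ and $a$.

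Lehnert and Littman apply Equation (1) to an LSFM through an auxiliary LAM. Their conversion needs either the exact identity $F_a=I+\gamma M_a\bar F$ or the condition $\gamma M<1$. We work with the LSFM directly and allow $\bar F$ to be singular.

## 4. Optimal Bounds for Reward-Predictive Representations

Let $K$ be the closed convex hull of $\{\phi_s:s\in\mathcal S\}$. Every expected future feature vector lies in $K$, so predictions can be restricted to this set.

**Definition 3 (Projected Rollout).** Given a state $s$ and actions $a_0,a_1,\dots$, set $x_0=\phi_s$ and
$$x_{t+1}\in\arg\min_{x\in K}\|x_t+\gamma x\bar F-x_tF_{a_t}\|\quad\text{(LSFM)},\qquad x_{t+1}=\arg\min_{x\in K}\|x-x_tM_{a_t}\|\quad\text{(LAM)}.$$
Ties are broken by any fixed rule. The prediction for $r_t$ is $x_tw_{a_t}$.

Each step is a convex least-squares problem, and the rule depends on neither the horizon nor the error parameters. We assume $\varepsilon_p,\varepsilon_\psi>0$ throughout. For projected rollouts, the case of zero error follows by taking a limit.

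### 4.1 Reward Prediction with Successor Features

**Theorem 1.** For every MDP, representation $\phi:\mathcal S\to\mathbb R^n$, and LSFM, and for all $T\ge n$, $t\le T$, $s$, and $a_0,\dots,a_t$, the projected rollout satisfies
$$\big|\mathbb E[r_t\mid s,a_0,\dots,a_t]-x_tw_{a_t}\big|\le\varepsilon_r+\frac{\varepsilon_\psi W}{F}\left(\frac{60\,FT}{\gamma n}\right)^{n}. \tag{2}$$
Moreover, for each $T\ge n$ there are matrices $\tilde M_a$, constructed from $K$, the LSFM, and its parameters, such that the linear prediction $\phi_s\tilde M_{a_0}\cdots\tilde M_{a_{t-1}}w_{a_t}$ satisfies the same bound.

The second statement shows that the linear form of the predictor in Equation (1) can be kept, if the matrices may depend on the horizon. The next theorem shows that no predictor does essentially better.

**Theorem 2.** Let $T\ge n\ge1$, $F\ge5$, $\gamma\in(0,1)$, $\varepsilon_r\ge0$, and $\varepsilon_\psi,N,W>0$. There are a finite deterministic MDP with one action, a representation in $\mathbb R^n$, and an LSFM with these parameters for which the following holds. Every function of $\phi_s$ predicts $r_T$, at some start state $s$, with error at least
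$$\varepsilon_r+\min\left\{\frac{NW}{2},\ \frac{\varepsilon_\psi W}{F}\left(\frac{FT}{5\gamma n}\right)^{n}\right\}. \tag{3}$$

The function in Theorem 2 may depend on the entire MDP. Always predicting zero has error at most $\varepsilon_r+NW$, so a cap of order $NW$ is unavoidable. Below this cap, Equations (2) and (3) differ only in the universal constant inside the power.

### 4.2 Reward Prediction with Linear Action Models

Define
$$\Lambda_n(T,\mu)=\sum_{k=1}^{n}\binom Tk\mu^{k-1},$$
with $0^0=1$. By the binomial theorem, the geometric sum in Equation (1) equals $\Lambda_T(T,M-1)$. The optimal bound keeps only the first $n$ terms of this expansion.

**Theorem 3.** Let $n,T\ge1$ and $\mu=M-1\ge 0$.

(a) For every MDP, representation in $\mathbb R^n$, and LAM, the error of the projected rollout at time $T$ is at most
$$\varepsilon_r+\varepsilon_pW\min\big\{\Lambda_T(T,\mu),\ 136\,\Lambda_n(T,136\mu)\big\}.$$

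(b) For all $\varepsilon_r\ge0$ and $\varepsilon_p,N,W>0$, there is a finite deterministic one-action instance with these parameters on which every function of $\phi_s$ has error at least
$$\varepsilon_r+W\min\big\{N/2,\ \tfrac1{22}\,\varepsilon_p\Lambda_n(T,\mu/22)\big\}$$
at time $T$, for some start state $s$.

Thus the guarantee for projected rollouts is never worse than Equation (1). It is tight, up to the displayed constants, for every horizon and every $M\ge1$.

### 4.3 Dependence on the Geometry of the Features

High powers of $T$ are caused by directions in which the features are very small. Let $h(u)=\sup_s|\phi_s\cdot u|$. Choose $u_1,u_2,\dots$ in turn so that $u_j$ minimizes $h$ among unit vectors orthogonal to its predecessors.

For $1\le d\le n$ and $\chi\ge1$, call $\phi$ *$(d,\chi)$-conditioned* if $\max h\le\chi\min h$ on the unit vectors orthogonal to $u_1,\dots,u_{d-1}$. Every representation is $(n,1)$-conditioned.

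**Corollary 1.** If $\phi$ is $(d,\chi)$-conditioned, $T\ge d$, and $t\le T$, then the error of the projected LSFM rollout at time $t$ is at most
$$\varepsilon_r+\chi\,\frac{\varepsilon_\psi W}{F}\left(\frac{60\,FT}{\gamma d}\right)^{d}.$$

A representation whose range is the set of all $n$ one-hot vectors is $(1,\sqrt n)$-conditioned. Its error is therefore at most $\varepsilon_r+60\sqrt n\,\varepsilon_\psi WT/\gamma$, whatever the norms of the matrices $F_a$.

## 5. Connections to Value Prediction

Summing Equation (1) with discount $\gamma$ gives a finite bound only when $\gamma M<1$. Projected rollouts remove this restriction.

For an infinite action sequence $\mathbf a$, let $J(s,\mathbf a)=\mathbb E[\sum_{t\ge0}\gamma^tr_t]$. Let $\hat J(s,\mathbf a)=\sum_{t\ge0}\gamma^tx_tw_{a_t}$ be its prediction by the projected LSFM rollout. For policies that react to the state, we also use a bound $\hat\varepsilon_\psi$ on the sampled error, so that $\mathbb E[\|\delta(s,a,s')\|\mid s,a]\le\hat\varepsilon_\psi$ for all $s$ and $a$. In a deterministic MDP, one may take $\hat\varepsilon_\psi=\varepsilon_\psi$.

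**Theorem 4.** Define
$$\mathcal E(\varepsilon)=\frac{\varepsilon_r}{1-\gamma}+\frac{2\varepsilon W}{F(1-\gamma)}\left(\frac{25F}{\gamma(1-\gamma)}\right)^n .$$

(a) For all $s$ and $\mathbf a$, $|J(s,\mathbf a)-\hat J(s,\mathbf a)|\le\mathcal E(\varepsilon_\psi)$.

(b) For every policy $\pi$, possibly history dependent, $|V^\pi(s)-\mathbb E_\pi\hat J(s,\mathbf a)|\le\mathcal E(\hat\varepsilon_\psi)$, where $\mathbf a$ is the random action sequence generated by $\pi$ in the MDP. Moreover, $|V^*(s)-\max_{\mathbf a}\hat J(s,\mathbf a)|\le\mathcal E(\hat\varepsilon_\psi)$, and a maximizing sequence is $2\mathcal E(\hat\varepsilon_\psi)$-optimal.

(c) Let $\gamma\ge1/2$ and $F\ge5$, and let $\varepsilon_\psi$ be sufficiently small given the other parameters. There are a deterministic instance with $\varepsilon_r=0$ and a sequence $\mathbf a$ such that every function of $\phi_s$ predicts $J(s,\mathbf a)$, at some $s$, with error at least
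$$\frac{\varepsilon_\psi W}{F(1-\gamma)}\left(\frac{F}{40\gamma(1-\gamma)}\right)^n .$$

In part (b), $\hat\varepsilon_\psi$ cannot be replaced with $\varepsilon_\psi$. Consider four states with scalar features $0,0,1,-1$. The second state moves to the third or fourth with equal probability, and the other states are absorbing. Action $a\in\{-1,1\}$ earns reward $a\phi_s$. With $M_a=1$ and $F_a=1/(1-\gamma)$, all expected one-step errors vanish. However, the first two states have equal features and optimal values $0$ and $\gamma/(1-\gamma)$.

This obstruction for expectation models is known (Kudashkina et al., 2021). It also shows that Theorem 4 of Lehnert and Littman (2020), stated for all abstract policies, needs an additional hypothesis when features are real valued.

## 6. Discussion

Table 1 compares the dependence on the horizon, with the dimension, discount, and norms fixed and $M>1$.

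| Result | Model | Error at time $T$ | Steps certified |
|---|---|---|---|
| Lehnert and Littman (2020) | LAM, or LSFM with an auxiliary LAM | $O(\varepsilon M^T)$ | order $\log(1/\varepsilon)$ |
| Theorems 1 and 3(a) | any LSFM or LAM | $O(\varepsilon T^n)$ | order $\varepsilon^{-1/n}$ |
| Theorems 2 and 3(b) | any function of the features | $\Omega(\min\{1,\varepsilon T^n\})$ | at most order $\varepsilon^{-1/n}$ |

*Table 1: Reward-prediction guarantees in terms of the one-step error $\varepsilon$, with $\varepsilon_r=0$.*

Geometric sums like Equation (1) appear in the analysis of Lipschitz models (Asadi et al., 2018). They also appear in recent work on latent world models (Fang et al., 2026, Lemma 7) and Koopman models (Xu and Dai, 2026, Proposition II.2). Our improvement uses the linearity of the latent model and makes no claim about general Lipschitz models. Later work on reward-predictive representations treats discrete clusterings (Lehnert et al., 2022) and relations between exact self-prediction conditions (Ni et al., 2024). To our knowledge, the optimal error for approximate real-valued features was not previously known.

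Projecting a rollout back onto a set of valid states is not a new idea. It is used for Koopman models by van Goor et al. (2023), and Liu and Moitra (2024) use a projection step to prevent error amplification in low-rank sequence models. The contribution here is the assumption-free polynomial guarantee and its optimality.

The closest mathematical results concern the joint spectral radius, where measuring vectors in an adapted norm goes back to Rota and Strang (1960). For families of $n\times n$ matrices with joint spectral radius one, Epperlein and Wirth (2023) conjectured a uniform bound of degree $n-1$ in $T$ on products of length $T$. A proof is given by Colbrook and Stepaniants (2026, Theorem 2.1). That hypothesis fails here: the example in Section 2 has spectral radius two for arbitrarily small $\varepsilon$, and an LSFM need not define transition matrices at all. Our proof does not use their theorem. It treats approximately invariant sets of implicit recurrences by alternately rescaling the set and deleting its thinnest direction. The lower bounds use discrete B-splines, in the spirit of classical constructions for the Landau–Kolmogorov inequality.

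As in Lehnert and Littman's analysis, one-step errors are bounded uniformly over states. In addition, our predictors use the set $K$. Estimating these objects from limited data is not addressed.

## 7. Conclusion

A representation with small successor feature error retains enough information to predict rewards with error polynomial in the horizon. In the worst case, the degree of this polynomial is exactly the latent dimension. Any faster growth is caused by the rollout procedure and can be removed without retraining the representation.

## Appendix A. Proofs of Theoretical Results

### A.1 Approximately Invariant Sets

Let $X$ be a finite-dimensional Euclidean space with unit ball $B$. Let $D\subset X$ be nonempty, compact, convex, and symmetric about zero. Its support function and gauge are
$$h_D(u)=\max_{z\in D}z\cdot u,\qquad |z|_D=\inf\{c>0:z\in cD\}\in[0,\infty].$$
Its inradius is $\rho=\min_{\|u\|=1}h_D(u)$, and a minimizer $u$ is called a *thinnest direction*. We define $(d,\chi)$-conditioning of $D$ as in Section 4.3, with $h=h_D$.

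Fix $\kappa\ge1$, $L>0$, and $\lambda>1$, and put
$$\theta=1+\kappa\,\frac{\lambda+1}{\lambda-1},\qquad q=1+L\theta .$$

**Definition 4.** An *$\varepsilon$-system* consists of such a set $D$ and finitely many linear maps $H,G_a$ on $X$, with $\|H\|+\max_a\|G_a\|\le L$ and $\kappa\|H\|\le L$, such that
$$DG_a\subset DH+\varepsilon B\quad\text{for all }a, \tag{C1}$$
$$D\subset\kappa DH+\varepsilon B. \tag{C2}$$
An *$\varepsilon$-path* is a finite or infinite random sequence $(z_t,a_t)_{t\ge0}$ such that
$$\mathbb E|z_t|_D\le\lambda^t,\qquad \mathbb E\|z_{t+1}H-z_tG_{a_t}\|\le\varepsilon\lambda^{t+1}.$$

No independence is assumed. Both properties persist when $\varepsilon$ is increased. Half the difference of two $\varepsilon$-paths with the same actions is again an $\varepsilon$-path.

The first lemma treats sets that are wide in every direction.

**Lemma 1.** Suppose an $\varepsilon$-system has inradius $\rho\ge\theta\varepsilon>0$. Put $c=\theta\varepsilon/\rho\le1$ and $\eta=c(\lambda-1)/(\lambda+1)$. Then $H$ is invertible and, for all $z,z'\in X$ and all $a$,
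$$|z'|_D\le(1+\eta)|z|_D+\frac\eta\varepsilon\|z'H-zG_a\|.$$

*Proof.* For a unit vector $u$, (C2) gives $\kappa h_{DH}(u)\ge h_D(u)-\varepsilon\ge\rho-\varepsilon>0$. Hence $(\rho-\varepsilon)B\subset\kappa DH$, so $H$ is onto and therefore invertible. Since $\rho-\varepsilon=\varepsilon(\theta/c-1)\ge\varepsilon(\theta-1)/c$, every $e\in X$ satisfies
$$|eH^{-1}|_D\le\frac{\kappa\|e\|}{\rho-\varepsilon}\le\frac{\kappa c}{\theta-1}\,\frac{\|e\|}{\varepsilon}=\frac\eta\varepsilon\|e\| .$$
By (C1), it follows that $DG_aH^{-1}\subset(1+\eta)D$. Apply the triangle inequality to $z'=zG_aH^{-1}+(z'H-zG_a)H^{-1}$. ∎

The second lemma deletes one direction.

**Lemma 2.** Let $u$ be a thinnest direction of an $\varepsilon$-system with inradius $\rho$. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and let $H'$ and $G_a'$ be the restrictions of $H\Pi$ and $G_a\Pi$ to $u^\perp$. Then $(D\Pi,H',G'_a)$ is an $(\varepsilon+L\rho)$-system. If $(z_t)$ is an $\varepsilon$-path, then $(z_t\Pi)$ is an $(\varepsilon+L\rho)$-path of the new system, and $\mathbb E\|z_t-z_t\Pi\|\le\rho\lambda^t$.

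*Proof.* The operator norms do not increase. If $|z|_D<\infty$, then $|z\cdot u|\le\rho|z|_D$ and $|z\Pi|_{D\Pi}\le|z|_D$. Path elements have finite gauge almost surely, so these inequalities give the last claim and the gauge condition for the projected path.

Next,
$$(z'\Pi)H'-(z\Pi)G'_a=(z'H-zG_a)\Pi-(z'\cdot u)\,uH\Pi+(z\cdot u)\,uG_a\Pi .$$
The norm of this vector is at most
$$\|z'H-zG_a\|+\rho\|H\|\,|z'|_D+\rho\|G_a\|\,|z|_D .$$
This gives (C1) and, after taking expectations, the residual condition for the path.

Finally, suppose $z=\kappa z'H+e$ with $z'\in D$ and $\|e\|\le\varepsilon$. Then
$$z\Pi=\kappa(z'\Pi)H'+\kappa(z'\cdot u)\,uH\Pi+e\Pi .$$
The last two terms have total norm at most $L\rho+\varepsilon$, which gives (C2). ∎

A deletion is cheap only when $\rho$ is small. For a path that starts at zero, this can always be arranged by shrinking $D$.

**Lemma 3.** Let $(z_t)$ be an $\varepsilon$-path of an $\varepsilon$-system, with $\varepsilon>0$ and $z_0=0$. If $D$ is $(d,\chi)$-conditioned, then
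$$\mathbb E\|z_t\|\le\chi\lambda^t\theta\varepsilon\sum_{j=0}^{d-1}q^j\le\chi\lambda^t\varepsilon\,\frac{q^d}{L}.$$
In particular, this holds with $d=\dim X$ and $\chi=1$.

*Proof.* We first reduce to the case $\rho\le\theta\varepsilon$. Suppose $\rho>\theta\varepsilon$, and take $c$ and $\eta$ from Lemma 1. We claim that $\mathbb E|z_t|_D\le c\lambda^t$. This holds for $t=0$. If it holds for $t$, then Lemma 1 and $c\le1$ give
$$\mathbb E|z_{t+1}|_D\le(1+\eta)c\lambda^t+\eta\lambda^{t+1}\le\lambda^t\big(c+\eta(1+\lambda)\big)=c\lambda^{t+1}.$$
Thus $(z_t)$ remains an $\varepsilon$-path when $D$ is replaced with $cD$. Multiplying (C1) and (C2) by $c\le1$ shows that the system remains an $\varepsilon$-system. Its conditioning is unchanged, and its inradius is now $\theta\varepsilon$.

We now use induction on $d$, making this reduction at every stage. If $d=1$, then $D\subset\chi\rho B\subset\chi\theta\varepsilon B$, and the claim follows from the gauge condition.

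If $d>1$, delete the thinnest direction $u_1$. By Lemma 2, we obtain a $q\varepsilon$-system that is $(d-1,\chi)$-conditioned, and a $q\varepsilon$-path that starts at zero. Therefore
$$\mathbb E\|z_t\|\le\theta\varepsilon\lambda^t+\chi\lambda^t\theta\,q\varepsilon\sum_{j=0}^{d-2}q^j .$$
Since $\chi\ge1$, this proves the first inequality. The second follows from $\theta\sum_{j<d}q^j=(q^d-1)/L$. ∎

**Lemma 4.** For every $\varepsilon$-system on $\mathbb R^n$ with $\varepsilon>0$, there are matrices $\tilde M_a$ such that every $\varepsilon$-path $(m_t)$ with $m_0\in D$ satisfies
$$\mathbb E\|m_t-m_0\tilde M_{a_0}\cdots\tilde M_{a_{t-1}}\|\le2\lambda^t\varepsilon q^n/L .$$

*Proof.* The case $t=0$ is trivial, so let $t\ge1$. Starting from $j=0$, repeat the following step: if $j<n$ and the current inradius is at most $\theta q^j\varepsilon$, delete a thinnest direction and increase $j$ by one. Let $\Pi$ be the orthogonal projection onto the space that remains when this process stops.

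By Lemma 2, the remaining system $(D\Pi,H',G'_a)$ is a $q^j\varepsilon$-system of dimension $n-j$, the sequence $(m_t\Pi)$ is a $q^j\varepsilon$-path, and
$$\mathbb E\|m_t-m_t\Pi\|\le\lambda^t\theta\varepsilon\sum_{i=0}^{j-1}q^i. \tag{4}$$
If $j=n$, take $\tilde M_a=0$, and the claim follows from Equation (4).

Otherwise Lemma 1 applies to the remaining system, and we set $\tilde M_a=\Pi G_a'(H')^{-1}$. The sequence defined by $y_0=m_0\Pi$ and $y_{t+1}=y_t\tilde M_{a_t}$ has zero residual in that system. Lemma 1 gives $|y_t|_{D\Pi}\le(1+\eta)^t\le\lambda^t$, so $(y_t)$ is a $q^j\varepsilon$-path. Applying Lemma 3 to $(m_t\Pi-y_t)/2$ gives
$$\mathbb E\|m_t\Pi-y_t\|\le2\lambda^t\theta\varepsilon\sum_{i=j}^{n-1}q^i .$$
For $t\ge1$ we have $y_t=m_0\tilde M_{a_0}\cdots\tilde M_{a_{t-1}}$. Adding Equation (4) completes the proof. ∎

### A.2 Upper Bounds

Let $D=\mathrm{conv}(K\cup-K)$, so that $h_D$ is the function $h$ of Section 4.3. The two models are written as follows.

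| Model | $H$ | $G_a$ | $\kappa$ | $L$ | $\varepsilon$ |
|---|---|---|---|---|---|
| LSFM | $\gamma\bar F$ | $F_a-I$ | $(1+\gamma)/\gamma$ | $3F$ | $\varepsilon_\psi$ |
| LAM | $I$ | $M_a$ | $1$ | $M+1$ | $\varepsilon_p$ |

**Lemma 5.** Each row defines an $\varepsilon$-system. For a fixed action sequence, the means $m_t=\mathbb E[\phi_{s_t}]$ and the projected rollout $x_t$ lie in $K$ and satisfy
$$\|m_{t+1}H-m_tG_{a_t}\|\le\varepsilon,\qquad\|x_{t+1}H-x_tG_{a_t}\|\le\varepsilon .$$
In particular, both sequences are $\varepsilon$-paths for every $\lambda>1$.

*Proof.* The norm conditions follow from $\|\bar F\|\le F$ and $F\ge1$ for an LSFM, and are immediate for a LAM. In both cases, the definition of the one-step error reads
$$\|\mathbb E[\phi_{s'}\mid s,a]H-\phi_sG_a\|\le\varepsilon,$$
and $\mathbb E[\phi_{s'}\mid s,a]\in K$. Averaging over $s_t$ gives the claim for $m_t$.

Taking convex combinations and using compactness shows that for every $x\in K$ and every $a$, some $x'\in K$ satisfies $\|x'H-xG_a\|\le\varepsilon$. The projected rollout minimizes exactly this residual, which gives the claim for $x_t$. By symmetry and convexity, the same statement holds with $D$ in place of $K$. This is (C1).

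Condition (C2) is trivial for a LAM. For an LSFM, let $z\in D$, and choose $z_a\in D$ with $\|z+\gamma z_a\bar F-zF_a\|\le\varepsilon$ for each $a$. Averaging over actions gives
$$z=(z-\gamma\bar z)\bar F+e,\qquad\bar z\in D,\quad\|e\|\le\varepsilon .$$
Since $z-\gamma\bar z\in(1+\gamma)D$ and $(1+\gamma)\bar F=\kappa H$, condition (C2) follows. ∎

Since $m_0=x_0$, Lemma 3 applies to $(m_t-x_t)/2$. For every $\lambda>1$ and every $(d,\chi)$-conditioned representation, it gives
$$\|m_t-x_t\|\le2\chi\lambda^t\varepsilon q^d/L. \tag{5}$$
The reward-prediction error at time $t$ is at most $\varepsilon_r+W\|m_t-x_t\|$.

**Proof of Theorem 1 and Corollary 1.** Take $\lambda=1+d/T$, so that $\lambda^t\le e^d$ for $t\le T$. Since $T\ge d$ and $\kappa\le2/\gamma$,
$$\theta=1+\kappa\Big(1+\frac{2T}d\Big)\le\frac{7T}{\gamma d},\qquad q=1+3F\theta\le\frac{22FT}{\gamma d}.$$
Substituting into Equation (5) and using $22e<60$ proves Corollary 1. The choice $(d,\chi)=(n,1)$ gives Equation (2). Lemma 4, with the same $\lambda$, gives the statement about linear predictions. ∎

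**Proof of Theorem 3(a).** Write $\varepsilon=\varepsilon_p$ and $S(t)=\sum_{i<t}M^i$. Projection onto $K$ is nonexpansive and fixes $m_{t+1}$, so
$$\|m_{t+1}-x_{t+1}\|\le\|m_{t+1}-x_tM_{a_t}\|\le\varepsilon+M\|m_t-x_t\| .$$
Hence $\|m_T-x_T\|\le\varepsilon S(T)=\varepsilon\Lambda_T(T,\mu)$, which is the first bound.

If $T\le n$, then $S(T)=\Lambda_n(T,\mu)$. If $T\mu\le n/2$, then each term of $\Lambda_T(T,\mu)$ after the $n$th is at most half its predecessor, so $S(T)\le2\Lambda_n(T,\mu)$. In both cases the second bound follows from the first.

Now suppose $T>n$ and $T\mu>n/2$. Put
$$\nu=\max\{1,\mu\},\qquad b=\lfloor\nu/\mu\rfloor\ge\frac{\nu}{2\mu},\qquad\tau=\frac{T\mu}{\nu n}>\frac12 .$$
If $\mu\ge1$, then $b=1$. If $\mu<1$, then $M^b\le e$. In both cases $M^b\le3\nu$ and $S(b)\le2\nu/\mu$.

Treat each action word of length at most $b$ as a single action, whose matrix is the corresponding product of the $M_a$. Along such a word, residuals of size $\varepsilon$ accumulate to at most $\varepsilon S(b)$. By Lemma 5, we obtain a $(2\nu\varepsilon/\mu)$-system with $H=I$, $\kappa=1$, and $L=4\nu$. The sequences $m_t$ and $x_t$, sampled at word boundaries, are $(2\nu\varepsilon/\mu)$-paths of this system.

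Time $T$ is reached after $\lceil T/b\rceil\le2n\tau+1\le4n\tau$ words. Choose $\lambda=1+1/(4\tau)$. Then $\lambda^{4n\tau}\le e^n$, $\theta=8\tau+2\le12\tau$, and $q\le50\nu\tau=50T\mu/n$. Lemma 3 gives
$$\|m_T-x_T\|\le\frac\varepsilon\mu\Big(\frac{50e\,T\mu}{n}\Big)^n\le136\,\varepsilon\binom Tn(136\mu)^{n-1},$$
where we used $50e<136$ and $(T/n)^n\le\binom Tn$. The right side is at most $136\,\varepsilon\Lambda_n(T,136\mu)$. ∎

**Proof of Theorem 4(a) and (b).** Take $\lambda=(1+\gamma)/(2\gamma)$. Then
$$\sum_{t\ge0}(\gamma\lambda)^t=\frac2{1-\gamma},\qquad\theta\le1+\frac8{\gamma(1-\gamma)},\qquad q\le\frac{25F}{\gamma(1-\gamma)} .$$
Summing the reward errors with weights $\gamma^t$, and using Equation (5) with $(d,\chi)=(n,1)$, proves (a).

For (b), Jensen's inequality shows that Lemma 5 holds with $\varepsilon=\hat\varepsilon_\psi$. Run $\pi$ in the MDP and feed its realized actions to the projected rollout. Lemma 5 applies to each realized action sequence, so $(x_t,a_t)$ is an $\hat\varepsilon_\psi$-path. The sequence $(\phi_{s_t},a_t)$ is also one, because its residual is $\delta(s_t,a_t,s_{t+1})$. Lemma 3 therefore bounds $\mathbb E\|\phi_{s_t}-x_t\|$ by the right side of Equation (5). The same summation proves the first claim.

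The function $\hat J(s,\cdot)$ is continuous on the compact space $\mathcal A^{\mathbb N}$, so it attains a maximum $\hat J^*$. By the first claim, every policy has value at most $\hat J^*+\mathcal E(\hat\varepsilon_\psi)$. Executing a maximizer has value at least $\hat J^*-\mathcal E(\hat\varepsilon_\psi)$. The remaining claims follow. ∎

### A.3 Lower Bounds

For a function $f$ on the integers, write $\nabla f(t)=f(t+1)-f(t)$.

**Lemma 6.** Let $1\le k\le T$ and $\ell=\lfloor T/k\rfloor$. There is a function $f:\mathbb Z\to[0,1]$ such that $f(t)=0$ for $t<k$, $f(t)=1$ for $t\ge T$, and
$$|\nabla^jf|\le(2/\ell)^j\le(4k/T)^j\qquad(0\le j\le k).$$

*Proof.* Let $f(t)=\Pr(U_1+\dots+U_k\le t)$, where the $U_i$ are independent and uniform on $\{1,\dots,\ell\}$. The sum lies between $k$ and $T$, which gives the first two properties. If $\omega$ is the mass function of $U_1$, then $f$ is the convolution of $\mathbf 1_{t\ge0}$ with $k$ copies of $\omega$. Apply one difference to each of $j$ copies, and use $\|\nabla\omega\|_1=2/\ell$ and $\ell\ge T/(2k)$. ∎

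**The two-chain MDP.** Suppose $v(0),v(1),\dots\in\mathbb R^n$ satisfy
$$v(0)=0,\qquad v_1(T)=\alpha,\qquad v(t+2)=v(t)\quad\text{for }t\ge T. \tag{6}$$
The states are the pairs $(\sigma,t)$ with $\sigma\in\{-1,1\}$ and $0\le t\le T+1$. The single action preserves $\sigma$ and increases $t$ by one, with $T+2$ identified with $T$. Set
$$\phi_{(\sigma,t)}=\sigma v(t),\qquad r(\sigma,t)=\sigma\big(Wv_1(t)+\varepsilon_r\big),\qquad w=(W,0,\dots,0)^\top .$$
The one-step reward error is $\varepsilon_r$. Both states $(\pm1,0)$ have feature vector zero, and the rewards $T$ steps later are $\pm(W\alpha+\varepsilon_r)$. Every function of the features therefore errs by at least $W\alpha+\varepsilon_r$ at one of them.

It remains to choose $v$ and the model. Let $Z$ be the shift matrix with $(xZ)_j=x_{j+1}$, where $x_{n+1}=0$. Note that $\|Z\|\le1$.

**Proof of Theorem 2.** Take $f$ from Lemma 6 with $k=n$, and put
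$$\alpha=\min\Big\{\frac N2,\ \frac{\varepsilon_\psi}F\Big(\frac{FT}{5\gamma n}\Big)^n\Big\},\qquad g=F-1,\qquad\beta=\frac{\gamma}{g(1+\gamma)^2}\le\frac14 .$$
The LSFM has the single matrix $\bar F=I/(1+\gamma)+gZ$, whose norm is at most $F$.

Let $Q$ be the averaging operator $Qy(t)=(y(t)+\gamma y(t+1))/(1+\gamma)$. It commutes with $\nabla$ and does not increase the supremum norm. Define
$$y_j=\alpha(-\beta\nabla)^{j-1}Q^{n-j}f,\qquad v_j(t)=(-1)^{T-t}y_j(t)\qquad(1\le j\le n).$$
Each $y_j(0)$ is a linear combination of $f(0),\dots,f(n-1)$, so it is zero. For $t\ge T$ we have $y(t)=(\alpha,0,\dots,0)$. Thus Equation (6) holds. Also $|y_j|\le\alpha(2\beta)^{j-1}\le\alpha2^{1-j}$, so $\|v(t)\|\le2\alpha\le N$.

With $y_{n+1}=0$, coordinate $j$ of the temporal-difference error $v(t)+(\gamma v(t+1)-v(t))\bar F$ equals
$$-(-1)^{T-t}\Big(\frac{\gamma}{1+\gamma}\nabla y_j(t)+g(1+\gamma)\,Qy_{j+1}(t)\Big).$$
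For $j<n$ this vanishes, because $Qy_{j+1}=-\beta\nabla y_j$. For $j=n$ its magnitude is at most
$$\gamma\alpha\beta^{n-1}\Big(\frac{4n}T\Big)^n\le\alpha g\Big(\frac{4\gamma n}{gT}\Big)^n\le\alpha F\Big(\frac{5\gamma n}{FT}\Big)^n\le\varepsilon_\psi .$$
Here we used $\beta\le\gamma/g$ and $4F/5\le g\le F$. The two-chain MDP now gives Equation (3). ∎

**Proof of Theorem 3(b).** Choose $k\in\{1,\dots,\min(n,T)\}$ to maximize $b_k=\binom Tk(\mu/11)^{k-1}$. Then
$$\Lambda_n(T,\mu/22)=\sum_{j\le\min(n,T)}2^{1-j}b_j\le2b_k .$$
If $k>1$, then $\mu>0$, and $b_k\ge b_{k-1}$ implies $T\mu/k\ge11$.

Take $f$ from Lemma 6 for this $k$, and put $\alpha=\min\{N/2,\ \varepsilon_p\Lambda_n(T,\mu/22)/22\}$. Define
$$v_j=\alpha\mu^{1-j}\nabla^{j-1}f\quad(j\le k),\qquad v_j=0\quad(j>k).$$
Equation (6) holds as before. For $2\le j\le k$ we have $|v_j|\le\alpha(4k/(T\mu))^{j-1}\le\alpha2^{1-j}$, so $\|v(t)\|\le2\alpha\le N$.

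The LAM has the single matrix $I+\mu Z$, whose norm is at most $M$. The residual $v(t+1)-v(t)(I+\mu Z)$ vanishes outside coordinate $k$. Using $\binom Tk\le(eT/k)^k$ and $4e<11$, that coordinate has magnitude at most
$$\alpha\mu^{1-k}\Big(\frac{4k}T\Big)^k\le\frac{11\alpha}{b_k}\le\frac{22\alpha}{\Lambda_n(T,\mu/22)}\le\varepsilon_p .$$
The two-chain MDP gives the claim. ∎

**Proof of Theorem 4(c).** Use the instance of Theorem 2 with $\varepsilon_r=0$ and $T=n\lceil1/(1-\gamma)\rceil$. For sufficiently small $\varepsilon_\psi$, the cap $N/2$ is inactive, so
$$\alpha\ge\frac{\varepsilon_\psi}{F}\Big(\frac{F}{5\gamma(1-\gamma)}\Big)^n .$$
Replace the single action with two actions $a\in\{-1,1\}$. Both keep the original transitions and LSFM matrix, and action $a$ multiplies the reward and the vector $w$ by $a$. The parameters are unchanged.

Starting from $(\sigma,0)$, the sequence $a_t=(-1)^{T-t}$ earns reward $\sigma Wy_1(t)$ at time $t$. We have $y_1\ge0$, and $y_1(t)=\alpha$ for $t\ge T$. The two start states therefore have equal features and opposite returns, of magnitude at least $W\alpha\gamma^T/(1-\gamma)$. For $\gamma\ge1/2$ we have $\gamma^{1/(1-\gamma)}\ge1/4$, so $\gamma^T\ge8^{-n}$. This proves the bound. ∎

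## References

K. Asadi, D. Misra, and M. L. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.

A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.

M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370, 2026.

P. Dayan. Improving generalization for temporal difference learning: The successor representation. *Neural Computation*, 5(4):613–624, 1993.

J. Epperlein and F. Wirth. The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633, 2023.

K. Fang, Y. Yao, and L. Cheng. ATLAS: Aligned transport of latent structure for reliable world model planning. arXiv:2609.36333, 2026.

K. Kudashkina, Y. Wan, A. Naik, and R. S. Sutton. Planning with expectation models for control. arXiv:2104.08543, 2021.

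L. Lehnert, M. J. Frank, and M. L. Littman. Reward-predictive clustering. arXiv:2211.03281, 2022.

L. Lehnert and M. L. Littman. Successor features combine elements of model-free and model-based reinforcement learning. *JMLR*, 21, 2020. arXiv:1901.11437.

A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv preprint, 2024.

T. Ni, B. Eysenbach, E. Seyedsalehi, M. Ma, C. Gehring, A. Mahajan, and P.-L. Bacon. Bridging state and history representations: Understanding self-predictive RL. *ICLR*, 2024.

G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

R. S. Sutton, C. Szepesvári, A. Geramifard, and M. Bowling. Dyna-style planning with linear function approximation and prioritized sweeping. *UAI*, 2008.

P. van Goor, R. Mahony, M. Schaller, and K. Worthmann. Reprojection methods for Koopman-based modelling and prediction. *IEEE CDC*, 2023.

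Z. Xu and R. Dai. Learning linear time-varying Koopman models for constrained nonlinear optimal control. arXiv:2611.32069, 2026.
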